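\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\KK{\mathcal{K}}
\def\OO{\mathcal{O}}
\def\II{\mathcal{I}}
\def\eps{\varepsilon}
\def\lw{\underline{w}}
\def\uw{\overline{w}}
\DeclareMathOperator{\dep}{dep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Linear size and polynomial-time construction\\
of neural Lyapunov functions\\
under a general small-gain condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a system of $n$ differential equations satisfies a small-gain
condition with margin $\eps$ and subsystems of dimension at most $d$. We show
that a network with two hidden layers and $\OO(n\eps^{-2d-1})$ neurons is a
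Lyapunov function on a compact set, outside a prescribed neighbourhood of the
equilibrium. Exponential stability is not required. For sparse or additive
couplings, a neural Lyapunov function can be computed in time polynomial in $n$
and $1/\eps$, without knowing the gains, the ISS Lyapunov functions or the
partition into subsystems. For sparse systems with known partition the time is
linear in $n$. Lower bounds show that the storage is optimal in $n$ and in the
Lipschitz constant up to a logarithmic factor, that efficient computation is
impossible for arbitrary couplings, and that the curse of dimensionality returns
when the small-gain inequality is not strict.
\end{abstract}

\section{Introduction}

Grid-based representations of Lyapunov functions grow exponentially with the
state dimension $n$. \citet{Gr20} observed that small-gain theory offers a way
around this. If, after a linear change of coordinates, a system satisfies a
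sum-type small-gain condition with subsystems of dimension at most $d$, then
some Lyapunov function $V_f$ can be approximated on a compact set with uniform
error $\tau$ by a network with $\OO(nd+n^{d+1}\tau^{-d})$ neurons. The approach
has been extended to compositional Lyapunov functions \citep{Gr21}, separable
control Lyapunov functions \citep{SMG25} and optimal value functions
\citep{SSKG25}. For other approximation results see \citet{GZY21,KSX21,Liu26}.

This theorem leaves two questions open. First, an absolute error depends on the
scaling of $V_f$, and it does not force the network to decrease along solutions.
How large must a network be that is itself a Lyapunov function? Second, can the
weights be found efficiently? For general networks even checking the decrease
condition is co-NP-hard \citep{YWWPS26}.

Several compositional methods address the second question. One can compute
Lyapunov functions of the subsystems and then check a small-gain condition
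\citep{CGW09,LBGHW15}, process given gains numerically \citep{GW11}, or train
local certificates \citep{ZXQF23}. Closest to our method are \citet{LMFZ24} and
\citet{CAKLA18}, who shrink products of sublevel sets or assume-guarantee bounds
iteratively. To our knowledge, none of these methods is guaranteed to succeed in
polynomial time whenever suitable ISS Lyapunov functions merely exist.

We answer both questions, with the margin $\eps$ of the small-gain condition
taking the place of the accuracy $\tau$. Every system considered by \citet{Gr20}
has a positive margin, and so do the systems with max-type Lyapunov functions
that are left open there. Theorem~\ref{thm:size} gives a network that satisfies
the Lyapunov inequality outside a prescribed neighbourhood of the origin. At
fixed margin its size is \emph{linear} in $n$ for every $d$, and an arbitrarily
small approximation error costs no further neurons. Our main contribution is
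Theorem~\ref{thm:time}. For sparse or additive couplings it gives a
polynomial-time algorithm that never returns a wrong answer and that succeeds
whenever the small-gain condition holds, even if the subsystems are unknown. The
coupling need not be weak, and the convergence time need not be bounded in $n$.

The proofs do not approximate a given Lyapunov function. We greedily remove small
balls from low-dimensional projections of the state space, and each removed ball
becomes one neuron. The two phases of this procedure are modelled on ideas from
program verification: the elimination of candidate invariants \citep{FL01} and
the greedy search for lexicographic ranking functions \citep{ADFG10}. Testing
invariance with touching balls goes back to \citet{Bony69}.

\section{Problem Formulation}

Let $f:\R^n\to\R^n$ be locally Lipschitz with $f(0)=0$, and consider
\begin{equation}\label{eq:sys} \dot x=f(x). \end{equation}
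We fix $0<u\le 1$ and $C>2$ and use the cubes
\[ U=(-u,u)^n,\qquad K=[-1,1]^n,\qquad Z=[-C,C]^n. \]

\begin{definition}\label{def:lf}
A $C^1$-function $W$ is a \emph{Lyapunov function for $(K,U)$} if there are
numbers $\lw<\uw$ such that $W<\uw$ on $K$, $W>\uw$ on $\partial Z$, $W>\lw$ on
$Z\setminus U$, and
\[ DW(x)f(x)<0\quad\text{for all $x\in Z$ with }\lw\le W(x)\le\uw. \]
\end{definition}

Then $DWf<0$ on $K\setminus U$, and every solution starting in $K$ stays in $Z$
and eventually remains in $U$. The property is unaffected by scaling $W$. By
compactness it persists under small perturbations of $W$ in $C^1(Z)$.

We write $|\cdot|$ for the Euclidean norm and $x_I$, $f_I$ for the subvectors
indexed by $I\subseteq\{1,\dots,n\}$. Given $d$, let $B,L>0$ satisfy
\begin{equation}\label{eq:BL}
|f_I(x)|\le B,\quad |f_I(x)-f_I(x')|\le L\|x-x'\|_\infty
\qquad(x,x'\in Z,\ |I|\le d).
\end{equation}
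Positive margins $\eps$ are taken to be at most $\min\{B,L\}$, and we put
\[ R=\max\{CL,B\}/\eps\ \ge\ 2. \]
Unless stated otherwise, constants in $\OO(\cdot)$ from here on depend only on
$d$ and on the number $\Delta$ introduced next.

The results on storage allow arbitrary couplings. For the algorithms we assume
that sets $J_1,\dots,J_n$ of at most $\Delta$ coordinates are given. We call $f$
\emph{sparse} if each component $f_k$ depends only on $x_{J_k}$. We call it
\emph{additive} if, for fixed $x_{J_k}$, each $f_k$ is a sum of functions of
single remaining coordinates. The second class contains, for instance,
Hopfield and Kuramoto couplings on complete graphs. Running time counts
arithmetic operations, comparisons and evaluations of components of $f$.

\section{Small-gain conditions and Lyapunov functions}

Let $T$ be an invertible matrix with block rows $T_1,\dots,T_s$, each consisting
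of at most $d$ rows. The states of the subsystems are $z_i=T_ix$. Let $V_i$ be a
$C^1$-function of $z_i$ alone with $V_i(0)=0$, regarded as a function of $x$. For
$r\in[0,\infty)^s$ define
\[ Q(r)=\{x\in\R^n: V_j(x)\le r_j\text{ for all }j\}. \]
The $i$-th \emph{face} of $Q(r)$ is its subset on which $V_i=r_i$. We call it
\emph{$\eps$-inward} if all its points satisfy
\begin{equation}\label{eq:inward} DV_i(x)f(x)<-\eps|DV_i(x)|. \end{equation}
Inequalities between vectors are understood componentwise.

\begin{definition}\label{def:sg}
System \eqref{eq:sys} satisfies the \emph{small-gain condition with margin
$\eps\ge0$} if there are $T$, $V_1,\dots,V_s$ and $\bar r\ge 0$ such that
\begin{enumerate}[(a)]
\item $[-2,2]^n\subseteq Q(\bar r)\subseteq(-C,C)^n$, and all faces of
$Q(\bar r)$ are $\eps$-inward;
\item for $0\le r\le\bar r$, the set $Q(r)$ lies in $U$ or has an $\eps$-inward
face.
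\end{enumerate}
If $T$ is a permutation matrix, we say that the condition holds \emph{for a
partition} of the coordinates.
\end{definition}

\citet{Gr20} uses the condition of \citet{DIW11}. It requires positive definite
proper functions $V_i$ of $z_i$, functions $\alpha_i,\gamma_{ij}\in\KK_\infty$
and suitable weights $\eta_i\ge0$ such that\footnote{We write the condition with
decay rate $\alpha_i(V_i)$ and, in the notation of \citet{Gr20}, with
$\Gamma\circ A^{-1}$. This is the form that yields the sum-type Lyapunov
function used there.}
\begin{equation}\label{eq:diw}
\begin{gathered}
DV_if\le-\alpha_i(V_i)+\sum_{j\ne i}\gamma_{ij}(V_j),\\
\sum_i\eta_i(\alpha_i(r_i))\Big(\sum_{j\ne i}\gamma_{ij}(r_j)-\alpha_i(r_i)\Big)<0
\quad\text{for } r\ne0.
\end{gathered}
\end{equation}
The next proposition shows that Definition~\ref{def:sg} is weaker. Its fixed
point argument is standard in small-gain theory, cf.\ \citet{DRW10}.

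\begin{proposition}\label{prop:sg}
\begin{enumerate}[(i)]
\item If Definition~\ref{def:sg} holds with margin $0$, it holds with some
positive margin.
\item Let the $V_i$ be positive definite and proper in $z_i$. Let $F$ be a
monotone self-map of $[0,\infty)^s$ such that $V_i>F_i(V_1,\dots,V_s)$ implies
$DV_if<0$. Suppose that $F(r)\not\ge r$ for $r\ne0$, and that $F(\bar r)<\bar r$
has solutions with $\min_i\bar r_i$ arbitrarily large. Then there is $C$ such
that Definition~\ref{def:sg} holds for every $u$ with a positive margin.
\item Condition \eqref{eq:diw} implies the hypotheses of (ii).
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Property (a) persists because the faces are compact. Suppose that (b) fails
for margins $\eps_k\to0$ at points $r^k\to r$. Taking limit points in
$Q(\bar r)$, we see that $Q(r)\not\subseteq U$ and that each face of $Q(r)$
contains a point with $DV_if\ge0$. This contradicts (b) for margin $0$.

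(ii) By monotonicity, the $i$-th face is $0$-inward whenever $r_i>F_i(r)$. Also
$Q(0)=\{0\}$. Choose $\bar r$ and then $C$ large, and apply (i).

(iii) Put $F_i(r)=\alpha_i^{-1}(\sum_{j\ne i}\gamma_{ij}(r_j))$. Then
\eqref{eq:diw} gives the required implication and $F(r)\not\ge r$ for $r\neq0$.
The case $s=1$ is trivial. For $s\ge2$, Brouwer's theorem applied to
$r\mapsto tF(r)/\|F(r)\|_1$ on the simplex $\|r\|_1=t$ gives
$F(\bar r)=\vartheta\bar r$, necessarily with $\vartheta<1$. Some $\bar r_j$ is
at least $t/s$, and then $\bar r_i\ge\alpha_i^{-1}(\gamma_{ij}(t/s))$ for
$i\ne j$. Hence $F(\bar r)<\bar r$, and $\min_i\bar r_i\to\infty$ as
$t\to\infty$.
\end{proof}

The max-type construction of \citet{DRW10} rests on a path $\rho\in\KK_\infty^s$
with $F(\rho(t))<\rho(t)$ for $t>0$. It is covered by (ii): given $r\ne0$,
consider the least $t$ with $r\le\rho(t)$.

The margin does not deteriorate with $n$ if the data are uniform. Suppose that
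$T$ is the identity, that $\psi_1(|z_i|)\le V_i\le\psi_2(|z_i|)$ and
$|DV_i|\le\psi_3(|z_i|)$, and that $DV_if\le-\psi_4(|z_i|)$ wherever
$V_i=\max_jV_j$, with $\psi_k\in\KK_\infty$. Taking $\bar r_i=\psi_2(2\sqrt d)$
and faces with maximal $r_i$, we obtain $C$ and $\eps$ depending only on $d$, $u$
and the $\psi_k$.

A uniform margin does not imply uniform stability estimates. The cascade
$\dot x_1=-x_1$, $\dot x_i=-x_i+\min\{x_{i-1}^2,4\}$ has every margin
$\eps<u-u^2$ for $u<1$. To see this, take $V_i=x_i^2$, $\bar r_i=25$, $C=6$ and
the first face with $r_i\ge u^2$. Yet the solution starting at $(1,\dots,1)$
satisfies $1-x_n(t)\le(2t)^n/n!$, so its time to reach $U$ is unbounded in $n$.

\section{Deep neural networks}

We use feedforward networks. Each hidden neuron applies an activation function
$\sigma$ to an affine function of the preceding layer, and the output is an
affine function of the last hidden layer. We denote the number of hidden neurons
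by $N$.

Our main choice is the softplus function $\sigma(t)=\ln(1+e^t)$, as in
\citet{Gr21}. The two neurons $\sigma(\pm\eta t)$ provide both $t$ and an
approximation of $t^2$. Indeed, $\sigma(\eta t)-\sigma(-\eta t)=\eta t$, and
$g_\eta(t)=4\eta^{-2}(\sigma(\eta t)+\sigma(-\eta t)-2\ln2)$ satisfies
\begin{equation}\label{eq:square}
g_\eta(0)=0,\qquad
|g_\eta'(t)-2t|=|4\eta^{-1}\tanh(\eta t/2)-2t|\le\eta^2|t|^3/6.
\end{equation}
We also treat arbitrary nonpolynomial $\sigma\in C^\infty$. Choose $t_k$ with
$\sigma^{(k)}(t_k)\ne0$. The $k$-th difference quotients of
$\eta\mapsto\sigma(t_k+\eta t)$ at $0$ converge to $\sigma^{(k)}(t_k)t^k$ in
$C^1$ on compact sets, cf.\ \citet{Mh96}. So every cubic polynomial in $t$ is
such a limit of networks with nine neurons.

Let $\Lambda\ge2$. We call $H\in C^1[-\Lambda,\Lambda]$ a \emph{gate} with
constants $A\ge1$ and $\zeta>0$ if
\[
\begin{gathered}
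|H|,|H'|\le\zeta\ \text{ on }[-\Lambda,-1],\qquad H\ge1\ \text{ on }[1,\Lambda],\\
0\le H\le AH'\le A^2\ \text{ on }[-1,\Lambda].
\end{gathered}
\]

\begin{lemma}\label{lem:gate}
\begin{enumerate}[(i)]
\item For softplus and $p\ge1$, the function $H(t)=\sigma(pt)/p$ is a gate with
$A=2\Lambda+2$ and $\zeta=e^{-p}$.
\item Let $\Psi^j$ be the $j$-th iterate of the majority polynomial
$\Psi(v)=3v^2-2v^3$. There is $j_0=\OO(\log\Lambda)$ such that, for $j\ge j_0$,
the function $H(t)=(t+1)\Psi^j(\frac12+\frac t{2\Lambda})$ is a gate with
$A=2^{j+1}\Lambda$ and $\zeta=A\,2^{-2^{j-j_0}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $0<H'<1$. For $t\le0$ we have $0<H,H'\le e^{pt}\le2H'$. For $t\ge0$
we have $t\le H\le t+1$ and $H'\ge1/2$.

(ii) Let $v_k=\Psi^k(\frac12+\frac t{2\Lambda})\in[0,1]$. Since
$0\le\Psi'\le3/2$ on $[0,1]$, we have $v_j\le H'\le1+(3/2)^j$ for $t\ge-1$. Also
$v_j\ge1/2$ for $t\ge0$. This proves the conditions on $[-1,\Lambda]$.

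Let $t\le-1$. While $v_k\ge1/6$, each step multiplies $1/2-v_k$ by at least
$5/4$. Hence $v_{j_0-1}\le1/6$ for some $j_0=\OO(\log\Lambda)$ independent of
$t$. From $3v_{k+1}\le(3v_k)^2$ we get $v_j\le v_{j-1}\le2^{-2^{j-j_0}}$.
Finally, $\Psi'(v)\le6v$ gives $|H|,|H'|\le Av_{j-1}$.
\end{proof}

\section{Results}

\subsection{A greedy construction}

Fix $\eps>0$ and put
\[ h=\frac{\eps}{8L},\qquad \nu=\frac{h\eps}{20B},\qquad
\delta=\frac{\nu^2}{h},\qquad \beta=\frac{h\eps}{20}. \]
Thus $h\le1/8$, $\nu\le h/20$ and $\delta\le\nu/20$. Let $\II$ be a family of
nonempty index sets of size at most $d$. A \emph{ball} is a triple
$b=(I,c,\rho)$ with
\[ I\in\II,\qquad c\in\tfrac{\nu}{d}\Z^I\cap[-C-1,C+1]^I,\qquad
\rho\in\delta\Z\cap[h-2\nu,h+\nu]. \]
The number of balls is
\begin{equation}\label{eq:P}
P=\OO\big(|\II|\,(CL/\eps)^d(B/\eps)^{d+1}\big).
\end{equation}
The depth of a point in a ball and the outward flux are
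\[ \dep_b(x)=\rho-|x_I-c|,\qquad \phi_b(x)=(x_I-c)\cdot f_I(x). \]
Let $D$ be a set of balls. A point $x$ is \emph{$t$-free} for $D$ if
$\dep_b(x)\le t\delta$ for all $b\in D$. A ball $b$ is \emph{admissible} for $D$
if $\phi_b(x)\ge\beta$ for all $x\in Z$ that are $1$-free for $D$ and satisfy
$\dep_b(x)\ge-\delta$.

A \emph{certificate} consists of a set $D_0$ of balls and a list $b_1,\dots,b_M$
of further distinct balls such that, with $D_k=D_0\cup\{b_1,\dots,b_k\}$,
\begin{enumerate}[(C1)]
\item each $b\in D_0$ is admissible for $D_0$ and has $\dep_b\le-\delta$ on $K$;
\item each $b_k$ is admissible for $D_{k-1}$;
\item no point of $\partial Z$ is $1$-free for $D_0$, and no point of
$Z\setminus U$ is $1$-free for $D_M$.
\end{enumerate}

\begin{lemma}\label{lem:net}
From a certificate one obtains, in time $\OO(n+P)$, a softplus network with
hidden layers of $2n$ and at most $P$ neurons that is a Lyapunov function for
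$(K,U)$. For every nonpolynomial $\sigma\in C^\infty$, some network with
$\OO(n+P\log(PR))$ neurons and $\OO(\log(PR))$ layers is such a function, too.
\end{lemma}

\begin{proof}
Let $q_b(x)=(\rho^2-|x_I-c|^2)/(h\delta)$ and $\omega=\beta/(h\delta)$. Then
$q_b\ge3/2$ where $\dep_b\ge\delta$, $q_b\le-3/2$ where $\dep_b\le-\delta$, and
$Dq_bf\le-2\omega$ where $\phi_b\ge\beta$. Replacing each $x_k^2$ in $q_b$ by
$g_\eta(x_k)$ gives an affine function $\tilde q_b$ of the $2n$ neurons
$\sigma(\pm\eta x_k)$. By \eqref{eq:square} we can fix $\eta$ and $\Lambda\ge2$,
depending only on $d$ and $R$ and with $1/\eta,\Lambda=R^{\OO(1)}$, such that on
$Z$
\[ |\tilde q_b-q_b|\le\tfrac12,\quad |D(\tilde q_b-q_b)f|\le\omega,\quad
|\tilde q_b|\le\Lambda,\quad |D\tilde q_bf|\le\Lambda\omega. \]
Take a gate $H$ and numbers $\lambda,\lw,\uw$ with
\begin{equation}\label{eq:par}
\lambda=4\Lambda A^2+1,\quad \uw=\tfrac12,\quad 0<\lw\le\tfrac12\lambda^{-P},\quad
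\zeta\le\frac{\lw}{16PA\Lambda}.
\end{equation}
Put $a_b=1$ for $b\in D_0$, $a_{b_k}=\lambda^{-k}$, and
\[ W(x)=\sum_{b\in D_M}a_bH(\tilde q_b(x)). \]
At a point $x\in Z$, call $b$ \emph{active} if $\tilde q_b(x)>-1$ and
\emph{deep} if $\dep_b(x)>\delta$. Active balls have $\dep_b(x)>-\delta$. Deep
balls are active and have $H(\tilde q_b)\ge1$ and $H'(\tilde q_b)\ge1/A$. The
inactive balls together contribute at most $P\zeta$ in modulus to $W$, and at
most $P\zeta\Lambda\omega$ to $DWf$.

If $b$ is deep, then $W(x)\ge a_b-P\zeta>a_b/2$. By (C3) this gives $W>\uw$ on
$\partial Z$ and $W>\lambda^{-P}/2$ on $Z\setminus U$. On $K$ no ball of $D_0$ is
active, so $W\le P\zeta+A^2/(\lambda-1)<\uw$.

Now let $\lw\le W(x)\le\uw$. No ball of $D_0$ is deep. Let $k$ be the first index
for which $b_k$ is deep, and $k=M$ if there is none. By (C1) and (C2), every
active ball of $D_k$ satisfies $D\tilde q_bf\le-\omega$ at $x$. Let $S$ and $S'$
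be the sums of $a_bH'(\tilde q_b(x))$ over the active balls in $D_k$ and in
$D_M\setminus D_k$, respectively. If $k<M$, then $S\ge\lambda^{-k}/A$ and
$S'\le A\lambda^{-k}/(\lambda-1)$. If $k=M$, then $S'=0$. In both cases
$S'\le S/(4\Lambda)$. Hence $W\le A(S+S')+P\zeta\le2AS+W/2$, that is,
$S\ge W/(4A)$. Therefore
\[ DWf\le-\omega\,(S-\Lambda S'-P\zeta\Lambda)
\le-\omega\Big(\frac{3S}{4}-\frac{W}{16A}\Big)\le-\frac{\omega}{8A}\,W<0. \]

With the softplus gate, \eqref{eq:par} holds for $\lw=\lambda^{-P}/2$ and some
$p=\OO(P\log R)$, and $W$ is the desired network. With the polynomial gate we
have $\log\lambda=\OO(j+\log R)$, so \eqref{eq:par} can be met with
$j=\OO(\log(PR))$. Taking $\tilde q_b=q_b$, each summand is computed from the
$x_k$ and $x_k^2$ by $j$ cubic maps and one product, which is a difference of two
squares. Replace these maps, and the identities that carry $q_b$ along, by
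networks of bounded size. The result is arbitrarily close to $W$ in $C^1(Z)$,
which suffices.
\end{proof}

We next show that the small-gain condition supplies admissible balls. Let $I_j$
be the set of coordinates on which $z_j$ depends, and put
$\kappa=\|T\|_\infty\|T^{-1}\|_\infty$. We use the following hypothesis.
\begin{itemize}
\item[(H)] Definition~\ref{def:sg} holds with margin $\eps$, all $I_j$ belong to
$\II$, and \eqref{eq:BL} holds even with $L/\kappa$ in place of $L$.
\end{itemize}
For a partition we have $\kappa=1$. We regard $V_j$ also as a function on
$\R^{I_j}$. For $b=(I_j,c,\rho)$ let
\[ \ell_j(b)=\max\{V_j(y):|y-c|\le2h-\rho\}, \]
and let $D(r)$ be the set of balls with $\ell_j(b)>r_j$ for some $j$. These
objects occur only in the analysis.

\begin{lemma}\label{lem:geo}
Assume (H) and $0\le r\le\bar r$. Let $I=I_i$, and let $x\in Z$ be $2$-free for
the balls of $D(r)$ with index set $I$.
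\begin{enumerate}[(i)]
\item We have $V_i(y)\le r_i$ whenever $|y-x_I|\le2h-5\delta$.
\item Suppose also that $x\in Q(r)$ and that the $i$-th face of $Q(r)$ is
$\eps$-inward. Then $\phi_b(x)\ge3\beta$ for each ball $b=(I,c,\rho)$ with
$\ell_i(b)\ge r_i$ and $\dep_b(x)\ge-2\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $V_i(y)>r_i$ and $x_I=y+ae$ with $|e|=1$ and
$0\le a\le2h-5\delta$. We find a ball with $|y-c|\le2h-\rho$ and
$\dep_b(x)>2\delta$. It belongs to $D(r)$, which is a contradiction.

If $a\le h$, take a centre $c$ within $\nu$ of $x_I$ and the smallest radius,
which is at most $h-\nu$. Then $|y-c|\le h+\nu\le 2h-\rho$ and
$\dep_b(x)\ge h-3\nu>2\delta$.

If $a>h$, take a centre $c=y+he+w$ with $|w|\le\nu$. Let $\rho$ be the largest
multiple of $\delta$ not exceeding $2h-|c-y|$. It lies in $[h-2\nu,h+\nu]$. The
inequality $|te\pm w|\le t\pm e\cdot w+|w|^2/(2t)$, valid for $t>0$, gives
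$\rho>h-e\cdot w-3\delta/2$. Together with convexity in $a$, it also gives
\[ |x_I-c|=|(a-h)e-w|\le\max\{\nu,\,|(h-5\delta)e-w|\}\le h-e\cdot w-4\delta. \]
Hence $\dep_b(x)>5\delta/2$.

(ii) Put $v=f_I(x)$. Suppose that $V_i(y')=r_i$ and $|y'-x_I|\le4h$. Replace $z_i$
by its value at $y'$ and keep the other $z_j$. This turns $x$ into a point $x'$
of the $i$-th face with $\|x'-x\|_\infty\le4\kappa h$, at which $V_i$ has the same
gradient as at $y'$. By (H) we have $|f_I(x')-v|\le\eps/2$. So \eqref{eq:inward}
yields
\begin{equation}\label{eq:cone}
DV_i(y')(v+w)<0\qquad\text{for all }|w|\le\eps/2.
\end{equation}
Choose $y$ with $V_i(y)\ge r_i$ and $|y-c|\le2h-\rho$, and let $t=28\delta/\eps$.
For $|w|\le\eps/2$, the segment from $y$ to $y-t(v+w)$ stays within
$2h+2\delta+3tB/2\le4h$ of $x_I$. By \eqref{eq:cone}, $V_i$ has positive
derivative along this segment wherever it equals $r_i$. So $V_i>r_i$ at its end.

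Thus $V_i>r_i$ on the closed Euclidean ball of radius $t\eps/2=14\delta$ around
$y-tv$. By (i), $|x_I-y+tv|>2h+9\delta$, and hence $|x_I-c+tv|>\rho+9\delta$. As
$|x_I-c|\le\rho+2\delta$, squaring gives $2t\phi_b(x)>14\delta\rho-t^2B^2$. Since
$\rho\ge0.9h$ and $tB^2=0.07h\eps$, we conclude that
\[ \phi_b(x)>\rho\eps/4-tB^2/2\ge0.19\,h\eps\ge3\beta.\qedhere \]
\end{proof}

A \emph{test} is a rule that accepts or rejects pairs $(b,D)$. It is
\emph{sound} if it accepts only when $b$ is admissible for $D$. Under (H), it is
\emph{complete} if it accepts whenever there are $r\le\bar r$ and $i$ such that
$D\supseteq D(r)$, the $i$-th face of $Q(r)$ is $\eps$-inward, and $b$ has index
set $I_i$ and $\ell_i(b)\ge r_i$. Given a test, we run the following procedure.
\begin{enumerate}
\item Let $D$ consist of all balls with $\dep_b\le-\delta$ on $K$. While $(b,D)$
is rejected for some $b\in D$, delete that ball. Call the result $D_0$.
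\item While $(b,D)$ is accepted for some $b\notin D$, add that ball. Call the
added balls $b_1,\dots,b_M$.
\end{enumerate}
Each ball is deleted at most once and added at most once, so $\OO(P^2)$ tests
suffice. A sound test guarantees (C1) and (C2).

\begin{lemma}\label{lem:greedy}
Assume (H) and let the test be complete. Then $D_0\supseteq D(\bar r)$, and
$D_M\supseteq D(r)$ for some $r\le\bar r$ with $Q(r)\subseteq U$. In particular,
(C3) holds.
\end{lemma}

\begin{proof}
If $b\in D(\bar r)$, then some $y\notin[-2,2]^I$ satisfies $|y-c|\le2h-\rho$. So
$\dep_b\le2h-1\le-\delta$ on $K$, and $D\supseteq D(\bar r)$ initially. All faces
of $Q(\bar r)$ are $\eps$-inward, so by completeness no ball of $D(\bar r)$ is
ever deleted.

At termination, let $r_j$ be the maximum of $0$ and all values $\ell_j(b)$ with
$b\notin D_M$. Then $r\le\bar r$ and $D_M\supseteq D(r)$. If
$Q(r)\not\subseteq U$, some face $i$ is $\eps$-inward. Since $f(0)=0$, this face
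does not contain $0$, so $r_i>0$. Hence $r_i=\ell_i(b)$ for some $b\notin D_M$.
The test accepts $(b,D_M)$, contradicting termination.

By Lemma~\ref{lem:geo}(i), the points of $Z$ that are $1$-free for $D_0$ lie in
$Q(\bar r)$, and those that are $1$-free for $D_M$ lie in $Q(r)$. This gives (C3).
\end{proof}

Our tests use the grid $G=\frac{\delta}{d}\Z^n\cap Z$. Rounding a point of $Z$
towards zero to $G$ changes each depth by at most $\delta$. If
$\dep_b\ge-\delta$, it changes $\phi_b$ by at most $\delta B+2hL\delta\le\beta$.
Hence a test is sound if acceptance implies
\begin{equation}\label{eq:grid}
\phi_b(x)\ge2\beta\quad\text{for all $x\in G$ that are $2$-free for $D$ and have }
\dep_b(x)\ge-2\delta.
\end{equation}

\subsection{The case of known subsystems}

Each algorithm below receives $d,u,C,B,L,\eps$ and the sets $J_k$. It returns a
network or reports failure. We call it \emph{reliable} if every returned network
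is a Lyapunov function for $(K,U)$, whether or not a small-gain condition holds.

\begin{proposition}\label{prop:known}
Fix a partition of the coordinates into sets of size at most $d$.
\begin{enumerate}[(i)]
\item If the small-gain condition holds for this partition with margin $\eps>0$,
then there is a certificate in which $\II$ is this partition.
\item For sparse $f$ there is a reliable algorithm with running time
$nR^{\OO(1)}$ that succeeds under the hypothesis of (i). It returns the softplus
network of Lemma~\ref{lem:net} for such a certificate.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Use \eqref{eq:grid} itself as the test. It is sound, and it is complete by
the two parts of Lemma~\ref{lem:geo}. Apply Lemma~\ref{lem:greedy}.

(ii) For later use, we localize the test for general $T$. A \emph{window} is a
set $E$ of coordinates. Its \emph{local points} are the $x\in G$ that vanish
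outside $E$ and are $2$-free for the balls of $D$ whose index set lies in $E$.
Setting the other coordinates of a $2$-free grid point to zero gives a local
point.

For $b=(I,c,\rho)$ put $J(b)=I\cup\bigcup_{k\in I}J_k$. Then $\dep_b$ and $\phi_b$
depend only on $x_{J(b)}$. The \emph{window test} on $E\supseteq J(b)$ accepts if
$\phi_b\ge2\beta$ at all local points with $\dep_b\ge-2\delta$. This implies
\eqref{eq:grid}, so the test is sound.

Similarly, the \emph{window check} for a coordinate $l\in E$ and a number $a$
passes if $|x_l|<a-\delta$ at all local points. Then $|x_l|<a$ at all $1$-free
points of $Z$. So (C3) is verified if checks pass for every $l$, both for
$(D,a)=(D_0,C)$ and for $(D,a)=(D_M,u)$. We return a network only in this case,
which makes the algorithm reliable.

Now assume (H) and $D\supseteq D(r)$ with $r\le\bar r$. For a set $J$ of
coordinates, let $\mathcal S$ be the set of $j$ for which $x_J=(T^{-1}z)_J$
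depends on $z_j$, and put $E(J)=\bigcup_{j\in\mathcal S}I_j\supseteq J$. Let $x$
be within distance $\delta$ of a local point of $E(J)$. Lemma~\ref{lem:geo}(i)
gives $V_j(x)\le r_j$ for $j\in\mathcal S$. Setting the other $z_j$ to zero, we
obtain
\[ x^*\in Q(r)\quad\text{with}\quad x^*_J=x_J. \]
For $J=J(b)$ and a local point $x$, Lemma~\ref{lem:geo}(ii) applied to $x^*$
shows that the window test on $E(J(b))$ is complete. For $J=\{l\}$, moving a local
point by $\pm\delta$ in coordinate $l$ shows that the check on $E(\{l\})$ passes
if $Q(r)\subseteq(-a,a)^n$. By Lemma~\ref{lem:greedy}, the algorithm succeeds
with these windows.

For a known partition, $E(J)$ is the union of the blocks that meet $J$. These
windows are known and have size $\OO(1)$, so each test or check takes time
$R^{\OO(1)}$. Within a phase, a ball must be retested only when one of the
$R^{\OO(1)}$ balls in its window is deleted or added. With a queue of pending
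tests the total time is $PR^{\OO(1)}=nR^{\OO(1)}$.
\end{proof}

\subsection{The case of unknown subsystems}

We first give the counterpart of the main theorem of \citet{Gr20}. As there, the
architecture depends neither on the subsystems nor on the coordinate change.

\begin{theorem}\label{thm:size}
Let $T$ be any invertible matrix. Suppose that
$\tilde f(\tilde x)=Tf(T^{-1}\tilde x)$ satisfies \eqref{eq:BL} and the
small-gain condition for some partition, with margin $\eps>0$. Let $U,K,Z$ refer
to the coordinates $\tilde x=Tx$.
\begin{enumerate}[(i)]
\item Some softplus network $W$ with input $x$, two hidden layers and
\[ N=\OO\Big(n\,\Big(\frac{CL}{\eps}\Big)^{d}\Big(\frac{B}{\eps}\Big)^{d+1}\Big) \]
neurons is a Lyapunov function for $(K,U)$. For any other nonpolynomial
$\sigma\in C^\infty$ the same holds with $\OO(\log(nR))$ layers and an additional
factor $\log(nR)$ in $N$.
\item Let the origin be globally asymptotically stable and let $\tau>0$. With the
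same $N$, the softplus network can be chosen so that some global Lyapunov
function $V$ of \eqref{eq:sys}, depending on $\tau$, satisfies $V\ge1$ on
$K\setminus U$ and $|W-V|\le\tau$ on $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Proposition~\ref{prop:known}(i), Lemma~\ref{lem:net} and \eqref{eq:P}
to $\tilde f$, using $|\II|\le n$. Absorb $T$ into the weights of the first layer.

(ii) For the softplus gate, $\lambda$ does not depend on $p$. By increasing $p$ we
can therefore satisfy \eqref{eq:par} with $12\lambda^P\lw\le\min\{\tau,1\}$. Note
that $W\ge0$, and that $W(0)<\lw$ because $f(0)=0$. Choose a smooth nondecreasing
$\chi$ that vanishes on $(-\infty,\lw]$, is constant on $[\uw,\infty)$, and
satisfies $|\chi(t)-t|\le2\lw$ on $[0,\max_KW]$. Extend $\chi(W)$ by this constant
outside $Z$. The result is $C^1$, nonnegative, zero at the origin and
nonincreasing along solutions.

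Let $V_0$ be a global $C^1$ Lyapunov function, which exists by the classical
converse theorem. For small $\eta'>0$, the function $V=\chi(W)+\eta'V_0$ is a
global Lyapunov function with $|W-V|\le3\lw$ on $K$. Recall that
$W>\lambda^{-P}/2$ on $K\setminus U$, and multiply $W$ and $V$ by $4\lambda^P$.
\end{proof}

By Proposition~\ref{prop:sg}, the theorem applies to every system in the class
$F_2^{d}$ of \citet{Gr20}. Any compact set and any neighbourhood of the origin
can be accommodated by scaling $T$ and decreasing $u$.

\begin{theorem}\label{thm:time}
There are reliable algorithms with running time $(nR)^{\OO(1)}$ that return
softplus networks with two hidden layers in the following situations.
\begin{enumerate}[(i)]
\item The map $f$ is additive, and the small-gain condition holds with margin
$\eps>0$ for an unknown partition. The network has $\OO(n^dR^{2d+1})$ neurons, and
$\OO(nR^{2d+1})$ neurons if the partition is given.
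\item The map $f$ is sparse, and the small-gain condition holds with margin
$\eps>0$ for an unknown $T$ such that each row of $T$ and of $T^{-1}$ has at most
$\Delta$ nonzero entries, all of modulus at most $\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\II$ consist of all nonempty sets of at most $d$ coordinates, or of the
partition if it is given. We bound $\phi_b$ from below by a linear programming
relaxation over fractional partitions.

Let $b=(I,c,\rho)$ and $J=J(b)$. Consider each $v\in G$ that vanishes outside $J$
and has $\dep_b(v)\ge-2\delta$. With the unit vectors $e_l$, put
\[ \varphi_l(t)=(v_I-c)\cdot\big(f_I(v+te_l)-f_I(v)\big)\quad(l\notin J),\qquad
\varphi_l=0\quad(l\in J). \]
By additivity, $\phi_b(x)=\phi_b(v)+\sum_l\varphi_l(x_l)$ whenever $x_J=v_J$. For
$E\in\II$, let $m_E$ be the minimum of $\sum_{l\in E}\varphi_l(x_l)$ over the
local points of $E$ that agree with $v$ on $E\cap J$. If some $E$ has no such
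point, then $v_J$ has no $2$-free extension in $G$, and we skip $v$. Otherwise we
round each $m_E$ down to a multiple of $\beta/n$ and compute
\begin{equation}\label{eq:lp}
\phi_b(v)+\max\Big\{\sum_{E\in\II}y_Em_E:\ y\ge0,\
\sum_{E\ni l}y_E=1\text{ for all }l\Big\}.
\end{equation}
The test accepts if this number is at least $2\beta$ for every $v$ not skipped.

If $x\in G$ is $2$-free and $x_J=v_J$, then every feasible $y$ satisfies
\[ \sum_l\varphi_l(x_l)=\sum_Ey_E\sum_{l\in E}\varphi_l(x_l)\ge\sum_Ey_Em_E. \]
So acceptance implies \eqref{eq:grid}, and the test is sound.

For completeness, let $y$ be the indicator of the true partition. The minimizers
for its blocks combine to a point $x\in G$ with $x_J=v_J$ that is $2$-free for
$D(r)$. Lemma~\ref{lem:geo} gives $x\in Q(r)$ and then $\phi_b(x)\ge3\beta$.
Rounding loses at most $\beta$, so \eqref{eq:lp} is at least $2\beta$.

There are $R^{\OO(1)}$ choices of $v$. Each linear program has $\OO(n^d)$
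variables, a $0$--$1$ matrix and, after scaling, integer costs of modulus
$nR^{\OO(1)}$. It is therefore solvable in polynomial time. We verify (C3) by
trying the window checks on all $E\in\II$. This succeeds as in
Proposition~\ref{prop:known}, whose argument for the checks does not use sparsity.

(ii) Here $|I_j|\le d\Delta$ and $\kappa\le\Delta^4$. Replace $d,B,L$ by
$d\Delta,\Delta B,\Delta^5L$, and let $\II$ consist of all nonempty sets of at
most $d\Delta$ coordinates. Then (H) holds. The windows $E(J(b))$ and $E(\{l\})$
from the proof of Proposition~\ref{prop:known} are unknown, but their sizes are
bounded in terms of $d$ and $\Delta$, because $|\mathcal S|\le\Delta|J|$. For each
test or check, try all $n^{\OO(1)}$ windows up to this size that contain $J(b)$
or $l$, respectively, and accept if one of them does. Soundness and completeness
were shown in that proof.
\end{proof}

Since the algorithms are reliable, the margin need not be known. One can halve
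$\eps$ until a network is returned.

\subsection{Lower bounds}

If $f(p)=-f'(p)$ at some $p\in K\setminus U$, then the vector fields $f$ and $f'$
have no common Lyapunov function for $(K,U)$. We call them \emph{incompatible}.
For $2^m$ pairwise incompatible systems, any encoding of Lyapunov functions,
neural or not, needs $m$ bits in the worst case.

\begin{proposition}\label{prop:lower}
Let $u=1/4$, let $T$ be the identity, and let $n\ge3$.
\begin{enumerate}[(i)]
\item For $d\ge2$ there are $B,C,\eps,c_0>0$ such that, for all large $L$ and all
$n=sd$, at least $2^{c_0nL^d}$ pairwise incompatible systems satisfy
\eqref{eq:BL} and the small-gain condition with margin $\eps$.
\item Let $d=2$, $C=6$, $\eps=1/10$, and let $B,L$ be suitable absolute constants.
A deterministic algorithm that finds a Lyapunov function for $(K,U)$ for all
systems with these constants and this margin needs at least $2^{n-2}$ evaluations
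of $f$, even if the partition is known.
\item There are $2^{2^{n-2}}$ pairwise incompatible systems, with $B,C,L$
independent of $n$, that satisfy $\|x(t)\|_\infty\le e^{1-t}\|x(0)\|_\infty$ and
satisfy Definition~\ref{def:sg} with $d=1$ once \eqref{eq:inward} is weakened to
$DV_if\le0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For small $\varrho$, place $m$ disjoint Euclidean balls of radius $\varrho$ in
$[1/2,1]^d$, with $m$ of order $\varrho^{-d}$. Let $p_k$ be their centres, and let
$O_k(\alpha)$ be the rotation by $\alpha$ in a two-dimensional subspace containing
$p_k$. Let $\chi$ be smooth, equal to $1$ near $0$ and equal to $0$ on
$[1/2,\infty)$. On an arbitrary selection of these balls put
\[ \Phi(z)=p_k+O_k\big(\pi\chi(|z-p_k|/\varrho)\big)(z-p_k), \]
and put $\Phi(z)=z$ elsewhere. This is a diffeomorphism with
$\|D\Phi\|,\|(D\Phi)^{-1}\|\le c_1$ and $\|D^2\Phi\|\le c_1/\varrho$, where $c_1$
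depends only on $d$.

With $C=3\sqrt d$, the field $g=-(D\Phi)^{-1}\Phi$ has bound $\OO(1)$ and
Lipschitz constant $\OO(1/\varrho)$ on $[-C,C]^d$. The function $V=|\Phi|^2$
satisfies $DVg=-2V$ and $|DV|\le2c_1\sqrt V$. Take $s$ uncoupled systems of this
form and $\bar r_i=4d$. If $Q(r)\not\subseteq U$, then some $r_i\ge1/16$. So the
small-gain condition holds with margin $1/(5c_1)$. Finally, $g(p_k)=p_k$ if the
$k$-th ball is selected, and $g(p_k)=-p_k$ otherwise. The points with $z_i=p_k$
and $z_j=0$ for $j\ne i$ show that the $2^{sm}$ systems are pairwise
incompatible. Choose $\varrho$ of order $1/L$.

(ii) For each $p\in\{1\}\times\{0\}\times\{\pm1/2\}^{n-2}$ let
$\chi_p(x)=\max\{0,1-8\|x-p\|_\infty\}$. These functions have disjoint supports.
We modify the field $f(x)=-x$ on one support to
\begin{equation}\label{eq:bump}
f(x)=-(1-\chi_p(x))\,x+\chi_p(x)\,\xi e_2,\qquad \xi\in\{\pm1\}.
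\end{equation}
Take $z_1=(x_1,x_2)$ with $V_1=(x_1-\xi x_2/2)^2+x_2^2$. Treat each remaining
coordinate as a subsystem with its square as $V_i$, and let $\bar r_i=13$. Then
$\|z_i\|_\infty\le\frac32\sqrt{V_i}$ and $|DV_i|\le3\sqrt{V_i}$.

Let $Q(r)\not\subseteq U$ and consider a face with maximal $r_i$, so that
$r_i\ge1/36$. Off the support, $DV_if=-2r_i\le-|DV_i|/9$. On the support,
$V_1\ge(13/16)^2>V_j$ for $j\ne1$, so $i=1$. There $DV_1f\le-9/16$ and
$|DV_1|\le15/4$. Hence the margin $1/10$ is attained, also by the unmodified
field.

An algorithm that evaluates $f(x)=-x$ at fewer than $2^{n-2}$ points misses some
support. It then returns the same function for both modifications on that
support, and these are incompatible at $p$.

(iii) Apply \eqref{eq:bump} on all supports, with arbitrary signs. This gives
$2^{2^{n-2}}$ pairwise incompatible systems. On each support $|x_1|$ is the
strictly largest coordinate and does not increase. With $V_i=x_i^2$, $\bar r_i=4$
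and $C=3$, every face with maximal $r_i$ therefore satisfies $DV_if\le0$.

The signs of $x_3,\dots,x_n$ are constant along a solution, so it meets at most
one support. Let $\xi$ be the sign used there. The function $\xi x_2-2x_1$ grows
at rate at least $1$ whenever it is at most $-1$, and on the support it lies in
$[-19/8,-13/8]$. So the solution spends at most time $3/4$ there. At all other
times $\|x\|_\infty$ decays at unit exponential rate.
\end{proof}

\section{Discussion}

We comment on the scope of the results and on what remains open.

\begin{enumerate}[(i)]
\item A certificate can be written with $\OO(P\log P)$ bits and determines the
network. For a partition and fixed $B,C,\eps$, this is of order $nL^d\log(nL)$,
which matches Proposition~\ref{prop:lower}(i) up to the logarithm. In particular,
exponential dependence on $d$ is unavoidable. We do not know whether the factor
$(B/\eps)^{d+1}$ is optimal.

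\item The margin depends on $u$ and may depend on $n$. Our bounds are linear in
$n$ when $R$ stays bounded, and polynomial when $R$ grows polynomially. The bound
of \citet{Gr20} contains no such parameter because $V_f$ may be rescaled there.
By Proposition~\ref{prop:lower}(i), the number of bits needed for a function that
actually decreases cannot be bounded in terms of $n$, $d$ and $u$ alone.

\item Parts (ii) and (iii) of Proposition~\ref{prop:lower} delimit the hypotheses.
Storage needs no structure in the coupling, but computation needs some. If the
small-gain inequality is not strict, then even storage is exponential, despite
uniform exponential stability.

\item Theorem~\ref{thm:size} allows every coordinate change, whereas
Theorem~\ref{thm:time} handles only sparse ones. Whether a dense unknown $T$ can
be handled in polynomial time is open.

\item The network makes no assertion about convergence inside $U$. No method based
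on finitely many values of a Lipschitz field can do so, since such values cannot
exclude further equilibria near the origin.

\item We have not optimized constants. The grids are fine and the output weights
range down to order $\lambda^{-P}$, so a practical implementation would need
adaptive grids and a logarithmic representation of the weights.
\end{enumerate}

\section{Conclusion}

At a fixed small-gain margin, a number of neurons linear in the state dimension
suffices for a network that satisfies the Lyapunov inequality outside a given
neighbourhood of the origin. For sparse or additive couplings, a neural Lyapunov
function can be computed and verified in polynomial time, with no knowledge of
the gains, the ISS Lyapunov functions or the partition. For these systems the
small-gain condition thus removes the curse of dimensionality from the
computation of Lyapunov functions as well as from their storage.

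\end{document}
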